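# When Is Temporal Difference Learning Optimal? A Sharp Sample-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_\infty$ policy evaluation in a Markov reward process with $D$ states and effective horizon $H=(1-\gamma)^{-1}$, given $N$ samples per state. Khamaru, Pananjady, Ruan, Wainwright and Jordan proved a local minimax lower bound for this problem and attained it by variance reduction when $N\gtrsim H^3$. Their simulations indicated that averaged temporal difference (TD) learning does not attain it. We determine when TD is instance-optimal. For $N\ge H^2$, and up to logarithmic factors, optimally tuned TD exceeds the local benchmark by a worst-case factor of
$$1+\sqrt{N_\star/N},\qquad N_\star=H^2\min\{H,\sqrt D\}.$$
Above $N_\star$, ordinary TD with tail averaging matches the guarantee of variance reduction. Below $N_\star$, the loss is shared by every one-pass method built from fixed convex combinations of sampled Bellman updates. A linear method can avoid it only by using large negative coefficients or by replaying samples.

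## 1 Introduction

Policy evaluation is the task of estimating the discounted value of a fixed policy from sampled transitions. It is a subroutine of many reinforcement learning methods, and its standard solution is the temporal difference (TD) algorithm. TD is minimax optimal, but so are many other procedures, and a worst-case rate can greatly overstate the difficulty of a given problem. A more demanding test asks whether an algorithm is nearly the best possible on every instance.

Khamaru et al. [1] put TD to this test under a generative model. They proved a local minimax lower bound that applies from $N\asymp H^2$ onward, and they matched it with a variance-reduced algorithm for $N\gtrsim H^3$. For averaged TD, they observed a polynomial gap in simulations, even at $N\asymp H^3$. Their work left open whether the gap is intrinsic to TD, and whether $H^3$ samples are needed. This paper answers both questions.

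### 1.1 Related work

**Asymptotic theory:** TD was introduced by Sutton [2], and its convergence theory is classical [3]. Iterate averaging [4, 5] makes it asymptotically efficient on each fixed instance [1]. Such limits do not say when efficiency sets in.

**Non-asymptotic theory:** Euclidean error bounds for TD, with and without tail averaging, appear in [6, 7, 8]. Li et al. [9] established the minimax $\ell_\infty$ rate for tabular TD, and Peng [10] extended it to a single trajectory. These $\ell_\infty$ results are worst-case guarantees.

**Instance-dependent results:** Pananjady and Wainwright [11] analyzed the plug-in estimator. For averaged TD and Q-learning, Mou et al. [12] and Li et al. [13] obtained $\ell_\infty$ bounds with instance-dependent leading terms; see also [14]. Their remainders involve worst-case quantities, so they do not give a sample size beyond which the leading term dominates on all instances. Variance-reduced methods were developed further in [15, 16, 17]. Li, Lan and Pananjady [17] also proved a lower bound for a class of iterative methods. It concerns the decay of the initial error, whereas ours concerns the stochastic error.

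Our proofs borrow several ideas. The reverse-time martingale decomposition appears in Tarrès and Yao [18]. Peng [10] applies it to tabular TD, together with an exponential tail bound for the accumulated variance. Our Lemma 2 plays the same role and is a discrete form of Khas'minskii's lemma [19]. Backward paths are a standard representation of random averaging processes [20]. Our hard instance exploits the pooling of data across states, whose benefits were studied by Cheikhi and Russo [21].

### 1.2 Contributions

**Optimality of TD above the threshold:** Theorem 1 shows that TD with tail averaging attains the local minimax bound once $N\gtrsim N_\star$. For $N\gtrsim H^3$, the untuned stepsize $k^{-2/3}$ suffices. The main tool is an entrywise comparison between the random matrices that propagate noise in TD and the population resolvent (Lemma 1).

**Suboptimality of averaging below the threshold:** Theorem 2 gives a matching lower bound for all stepsizes and averaging weights. It also covers minibatches, target networks and restarts, and it limits what extrapolation and replay can gain. With enough states, even tuning TD in hindsight does not help (Corollary 3).

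**The role of variance reduction:** As a consequence of Theorem 1, a recentered method is instance-optimal for $N\gtrsim H^2$ (Proposition 1). Variance reduction therefore improves on the uniform guarantee of TD exactly in the window $H^2\lesssim N\ll N_\star$, by a factor as large as $\sqrt H$.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th standard basis vector. Inequalities between vectors or matrices are entrywise, as are scalar functions of vectors. The symbols $c,C,c_0,\dots$ denote positive universal constants. In informal discussion, $\lesssim$ and $\gtrsim$ hide logarithmic factors.

## 2 Background and problem formulation

### 2.1 Markov reward processes and value functions

Fix a discount factor $\gamma\in(0,1)$, a transition matrix $P$ on $[D]$, and a reward vector $r\in\mathbb R^D$. The value function is $\theta^*=Ur$, where $U=(I-\gamma P)^{-1}=\sum_{t\ge0}\gamma^tP^t$. The matrix $U$ is nonnegative, its rows sum to $H=(1-\gamma)^{-1}$, and $U_{ii}\ge1$. Throughout, we set
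$$m=\min\{H,\sqrt D\},\qquad N_\star=H^2m.$$

### 2.2 Observation model

We use the model of [1]. For each $k\in[N]$ and $i\in[D]$, we observe a next state $X_{k,i}\sim P(i,\cdot)$ and a reward $R_{k,i}\sim\mathcal N(r_i,\sigma_r^2)$. All these variables are independent, and $\sigma_r=0$ is allowed. An instance is a triple $\mathcal P=(P,r,\sigma_r)$.

Let $Z_k$ be the matrix whose $i$th row is $e_{X_{k,i}}^\top$. The sampled Bellman operator and its noise at the solution are
$$\widehat{\mathcal T}_k(\theta)=R_k+\gamma Z_k\theta,\qquad \xi_k=\widehat{\mathcal T}_k(\theta^*)-\theta^*.$$

### 2.3 Temporal difference learning and its variants

Given stepsizes $\alpha_k\in[0,1]$, the TD iterates and their tail average are
$$\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_k\widehat{\mathcal T}_k(\theta_k),\qquad \bar\theta_N=\frac1{\lceil N/2\rceil}\sum_{N/2<t\le N}\theta_t. \tag{1}$$

Our lower bound applies to a larger class. A *schedule with $p$ passes* is a map $\pi:[n]\to[N]$ that takes each value at most $p$ times. It lists the order in which samples are read. For a decreasing sequence $K=(k_1>\dots>k_\tau)$ in $[n]$, put
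$$\widehat{\mathcal T}_K=\widehat{\mathcal T}_{\pi(k_1)}\circ\dots\circ\widehat{\mathcal T}_{\pi(k_\tau)},$$
where the empty sequence gives the identity. A *$(p,\Lambda)$-linear scheme* is an estimator
$$\widehat\theta=\sum_K\mu(K)\,\widehat{\mathcal T}_K(0),\qquad \sum_K\mu(K)=1,\qquad \sum_K|\mu(K)|\le\Lambda. \tag{2}$$
The schedule and the real coefficients $\mu(K)$ may depend on the instance, but not on the data. We call a $(1,1)$-linear scheme an *averaging scheme*.

To see what this class contains, consider an algorithm that starts from zero and reads each sample once. At each step it may apply the current operator to previously stored vectors, and it may store predetermined convex combinations of its vectors. Since the operators are affine, induction shows that every stored vector has the form (2) with $\mu\ge0$.

Averaging schemes thus include TD with any stepsizes in $[0,1]$ and any convex average of the iterates. They also include minibatching, hard and soft target networks, anchoring and restarts. Signed averaging weights $w_t$ give $\Lambda\le\sum_t|w_t|$, and the Richardson–Romberg combination $2\widehat\theta^{(1)}-\widehat\theta^{(2)}$ of two runs gives $\Lambda\le3$.

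## 3 Main results

**Local complexity measures:** Let $s_i^2=\operatorname{Var}(\xi_1(i))$, and define
$$\kappa^2=\max_\ell\sum_iU_{\ell i}^2s_i^2,\qquad v^2=\max_\ell\sum_iU_{\ell i}s_i^2,\qquad b=H\big(\max_i\theta^*_i-\min_i\theta_i^*\big).$$
The quantity $\kappa^2$ is the largest coordinate variance of an efficient estimator. The quantity $v^2$ is within a factor of two of the largest variance of a Monte Carlo return. Since $s_i\le U_{ii}s_i\le\kappa$, we have $v^2\le H\kappa^2$. By Cauchy–Schwarz, we also have $v^2\le\kappa\max_\ell\sum_iU_{\ell i}s_i\le\sqrt D\,\kappa^2$. Hence
$$v^2\le m\kappa^2. \tag{3}$$

The paper [1] uses the functionals $\nu^2=\max_\ell\sum_iU_{\ell i}^2\operatorname{Var}(\theta^*(X_{1,i}))$ and $\rho^2=\sigma_r^2\max_\ell\sum_iU_{\ell i}^2$, which satisfy $\kappa\le\gamma\nu+\rho\le2\kappa$. Its Theorem 1 states that
$$\sup_{\mathcal P'}\inf_{\widehat\theta}\max_{\mathcal Q\in\{\mathcal P,\mathcal P'\}}\mathbb E_{\mathcal Q}\|\widehat\theta-\theta^*(\mathcal Q)\|_\infty\ge\frac{c\kappa}{\sqrt N}\quad\text{if } N\ge\max\Big\{\gamma^2H^2,\frac{b^2}{\nu^2}\Big\}. \tag{4}$$
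We compare algorithms with the benchmark
$$\mathfrak B_N(\mathcal P)=\frac{\kappa}{\sqrt N}+\frac bN+\frac{\|\theta^*\|_\infty}{N^2}.$$
Under the condition in (4), the second term is at most $1/\gamma$ times the first. The third term accounts for starting from zero. Up to logarithms, $\mathfrak B_N$ is the guarantee for variance reduction in [1, Theorem 2], with a smaller initialization term.

### 3.1 Optimality of tail averaging

**Theorem 1.** *Let $N\ge2$ and $16H\log N/N\le\alpha\le1/8$. Suppose that the stepsizes in (1) are deterministic and satisfy $\alpha\le\alpha_k\le4\alpha$ for $N/4\le k\le N$. Fix $\delta\in(0,1)$ and put $L=\log(8D/\delta)$. For every instance and every initial vector $\theta_1$, with probability at least $1-\delta$,*
$$\|\bar\theta_N-\theta^*\|_\infty\le C\left\{\kappa\sqrt{\frac LN}+\frac{bL}N+v\sqrt{\frac{\alpha HL^3\log N}{N}}\right\}+\frac{\|\theta_1-\theta^*\|_\infty}{N^2}. \tag{5}$$

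See Section 4.1 for the proof. The term involving $v$ is the cost of bootstrapping from a noisy iterate. Substituting (3) shows when it can be dropped.

**Corollary 1.** *In each of the following cases, (5) holds without the term involving $v$.*

*(a) The stepsize is $\alpha_k\equiv16H\log N/N\le1/8$, and $N\ge N_\star L^2\log^2N$.*

*(b) The stepsize is $\alpha_k=k^{-\omega}$ with $\omega\in(0,1)$, and both $N^{1-\omega}\ge16H\log N$ and $N^\omega\ge8HmL^2\log N$ hold.*

**Comparison with variance reduction:** Since $m\le H$, part (b) applies when $N\gtrsim H^{\frac1{1-\omega}\vee\frac2\omega}$. This is the condition required in [1] for the variance-reduced algorithm with the same stepsize. Its best value, $H^3$, occurs at $\omega=2/3$.

**Comparison with the simulations of [1]:** Those experiments average all the iterates, on a two-state chain with an absorbing state of deterministic reward $\tau\asymp1$. Starting from zero, the error of $\theta_k$ at this state is at least $\tau H\gamma^{k-1}$, whatever the stepsizes. The full average therefore has error at least $\tau H^2/(2N)$ for $N\ge H$. In the experiment with $N\asymp H^3$, this is of order $H^{-1}$, against a benchmark of order $H^{-3/2}$.

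Tail averaging removes this start-up bias. Since $N_\star\asymp H^2$ when $D=2$, the stepsize in (a) attains the benchmark up to logarithms in both experiments.

### 3.2 Suboptimality of averaging

#### 3.2.1 A simple construction

Let $H\ge2$ and $D\ge7$. Set $M=\lfloor(D-5)/2\rfloor$ and $q=m/H$. The instance $\mathcal P_{H,D}$ has deterministic rewards and cycles through three layers.

- The first layer is a single *hub* $o$. With probability $q$ it moves to a uniformly chosen *noisy state* $(y,\eta)\in[M]\times\{\pm1\}$. Otherwise it moves to a *quiet state*.
- A noisy state moves to $z_{-1}$ or $z_1$ with equal probability. The quiet state moves to $z_0$.
- Each state $z_a$ has reward $1+a$ and returns to the hub.

All other rewards are zero. If one state is left over, it moves to the hub.

**Theorem 2.** *The instance $\mathcal P_{H,D}$ satisfies $1/2\le\kappa\le3$, $\nu\ge1$, $b=2H$ and $\|\theta^*\|_\infty\le2H$. If $N\ge H$ and $\Lambda p\le m$, then every $(p,\Lambda)$-linear scheme satisfies*
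$$\mathbb P\left(\|\widehat\theta-\theta^*\|_\infty\ge\frac{c_0}{\sqrt N}\sqrt{\frac{N_\star}{\Lambda p^2N}}\right)\ge c_1. \tag{6}$$

See Section 4.2 for the proof. On this instance, $\mathfrak B_N\le7/\sqrt N$ for $N\ge H^2$, and the condition in (4) holds for $N\ge4H^2$.

The mechanism is as follows. To propagate rewards over the horizon, TD must refresh each stored value about $H$ times. A stored value therefore reflects only about $N/H$ recent samples. All successors of the hub have the same true value, but their stored values differ. Sampling among them creates noise, which the hub amplifies by a factor of order $H$.

#### 3.2.2 The exact price of averaging

Define the best uniform ratio to the benchmark by
$$\Pi(N,H,D)=\inf_{\text{averaging schemes }\widehat\theta}\ \sup_{\mathcal P}\ \frac{\mathbb E_{\mathcal P}\|\widehat\theta-\theta^*\|_\infty}{\mathfrak B_N(\mathcal P)}.$$
The supremum is over instances with $D$ states, horizon $H$ and $\mathfrak B_N>0$.

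**Corollary 2.** *There is a universal $H_0$ such that, for $H\ge H_0$, $D\ge7$ and $N\ge H^2$,*
$$c\Big(1+\sqrt{\tfrac{N_\star}N}\Big)\le\Pi(N,H,D)\le C(\log D)^{3/2}(\log N)\Big(1+\sqrt{\tfrac{N_\star}N}\Big).$$
*The upper bound is achieved by tail-averaged TD with constant stepsize $16H\log N/N$.*

Definition (2) excludes stepsizes and weights chosen from the data. The next result covers all such rules for TD, including rules that know $\theta^*$.

**Corollary 3.** *For $N\ge H\ge3$, there is an instance with at most $CH^2N\log N$ states, and with $\kappa\le3$, $b=2H$ and $\|\theta^*\|_\infty\le2H$, on which TD started from zero satisfies*
$$\inf_{\alpha_1,\dots,\alpha_N\in[0,1]}\ \inf_{w\ge0,\ \sum_tw_t=1}\ \Big\|\sum_{t=1}^{N+1}w_t\theta_t-\theta^*\Big\|_\infty\ge\frac{cH^{3/2}}N$$
*with probability at least $1-1/N$.*

### 3.3 Variance-reduced policy evaluation

Suppose that $N\ge H^2$ and that a $(p,\Lambda)$-linear scheme has risk at most $A\,\mathfrak B_N$ on $\mathcal P_{H,D}$, where $A\ge1$. Then
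$$\Lambda p^2\ge\frac{cN_\star}{A^2N}. \tag{7}$$
This follows from Theorem 2 if $\Lambda p\le m$, and from $m\ge N_\star/N$ otherwise. Far below $N_\star$, a linear method therefore needs either replay or large negative coefficients.

Recentering supplies such coefficients. We use the update of [1], which follows [22], and we average within each epoch, as in [17]. Run $E=\lceil\log_2N\rceil$ epochs, each with $2N_0$ fresh samples, where $N_0=\lfloor N/(2E)\rfloor$.

An epoch receives a center $\theta^\circ$, initially zero. It averages its first $N_0$ operators to form $\widetilde{\mathcal T}$. On the other $N_0$ samples it runs
$$\theta_{k+1}=\tfrac78\theta_k+\tfrac18\big\{\widehat{\mathcal T}_k(\theta_k)-\widehat{\mathcal T}_k(\theta^\circ)+\widetilde{\mathcal T}(\theta^\circ)\big\},\qquad\theta_1=\theta^\circ. \tag{8}$$
The tail average of these iterates is the next center, and $\widehat\theta$ is the final center.

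**Proposition 1.** *Let $L'=\log(8DN/\delta)$. If $N\ge C_0H^2(L')^5$, then for every instance, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta^*\|_\infty\le C(L')^2\,\mathfrak B_N(\mathcal P).$$

This method is a one-pass linear scheme with $O(D)$ memory. The loss in Theorem 2 is therefore due to the restriction on the coefficients, rather than to a lack of information or memory.

## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 Proof structure

The hypotheses imply $N\ge128H\log N$, so $N\ge\max\{H,8\}$. Put $k_0=\lceil N/4\rceil$ and define
$$\Delta_t=\theta_t-\theta^*,\qquad A_t=(1-\alpha_t)I+\alpha_t\gamma Z_t,\qquad\Phi_{t,j}=A_{t-1}\cdots A_j,$$
with $\Phi_{j,j}=I$. Each $A_t$ is nonnegative, with row sums $1-\alpha_t/H$. Unrolling the recursion $\Delta_{t+1}=A_t\Delta_t+\alpha_t\xi_t$ gives
$$\bar\theta_N-\theta^*=\frac1{\lceil N/2\rceil}\sum_{N/2<t\le N}\Phi_{t,k_0}\Delta_{k_0}+\zeta,\qquad\zeta=\sum_{j=k_0}^{N-1}W_j\xi_j, \tag{9}$$
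where
$$W_j=\frac{\alpha_j}{\lceil N/2\rceil}\sum_{\max\{j,N/2\}<t\le N}\Phi_{t,j+1}.$$
Since $\alpha_j\le4\alpha_t$ for $j,t\ge k_0$, we have
$$0\le W_j\le\frac8N\Gamma_j,\qquad\text{where }\ \Gamma_j=\sum_{t=j+1}^N\alpha_t\Phi_{t,j+1}. \tag{10}$$

The matrix $W_j$ depends only on samples after time $j$. Thus $\zeta(\ell)$ is a martingale sum in reverse time, with predictable variance
$$Q_\ell=\sum_j\sum_iW_j(\ell,i)^2s_i^2.$$
Two lemmas, proved in Appendix A, control this variance.

**Lemma 1.** *Let $k_0\le j<N$. The row sums of $\Gamma_j$ are at most $H$. Moreover, for all $\ell,i\in[D]$ and $x>0$,*
$$\mathbb P\big(\Gamma_j(\ell,i)>2U_{\ell i}+72\alpha Hx\big)\le e^{-x}.$$

**Lemma 2.** *Let $S_\ell=\sum_j\sum_iW_j(\ell,i)s_i^2$. If $v>0$, then $\mathbb E\exp\big(S_\ell/(2v^2)\big)\le2$.*

#### 4.1.2 The stochastic term

If $\kappa=0$, then $\zeta=0$. We may therefore assume that $\kappa$ and $v$ are positive.

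Set $L_1=\log(4ND^2/\delta)\le3L\log N$. By (10), both lemmas and a union bound, the following holds with probability at least $1-\delta/2$. For all $j,\ell,i$,
$$W_j(\ell,i)\le\frac{16U_{\ell i}}N+\frac{576\,\alpha HL_1}N,\qquad S_\ell\le2v^2L.$$
If $0\le w\le a+a'$, then $w^2\le aw+a'w\le(a^2+w^2)/2+a'w$, so $w^2\le a^2+2a'w$. Applying this inequality to each weight yields
$$\max_\ell Q_\ell\le\bar Q:=\frac{256\kappa^2}N+\frac{2304\,\alpha HL_1Lv^2}N. \tag{11}$$

Each $\xi_j(i)$ is a centered Gaussian plus an independent centered variable bounded by $b/H$. Also, $W_j(\ell,i)\le8H/N$ always. We use independence across states and the bound $e^y\le1+y+y^2$ for $|y|\le1$. For $|\lambda|\le N/(8b)$, they give
$$\mathbb E\Big[e^{\lambda(W_j\xi_j)(\ell)}\,\Big|\,\text{samples }j+1,\dots,N\Big]\le\exp\Big(\lambda^2\sum_iW_j(\ell,i)^2s_i^2\Big). \tag{12}$$
Integrating out the samples in the order $k_0,k_0+1,\dots$ shows that $\mathbb E\exp(\lambda\zeta(\ell)-\lambda^2Q_\ell)\le1$.

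Take $\lambda=\min\{(L/\bar Q)^{1/2},N/(8b)\}$. Apply Markov's inequality to both signs and all coordinates. With probability at least $1-\delta/4$, we obtain $|\zeta(\ell)|\le\lambda Q_\ell+L/\lambda$ for every $\ell$. Together with (11), this gives
$$\|\zeta\|_\infty\le2\sqrt{\bar QL}+\frac{8bL}N$$
with probability at least $1-3\delta/4$. The right side is bounded by a constant times the expression in braces in (5).

#### 4.1.3 The initialization term

For $t>N/2$ we have $t-k_0\ge N/8$. The row sums of $\Phi_{t,k_0}$ are therefore at most $e^{-\alpha N/(8H)}\le N^{-2}$. Furthermore,
$$\|\Delta_{k+1}\|_\infty\le(1-\alpha_k/H)\|\Delta_k\|_\infty+\alpha_k\|\xi_k\|_\infty\le\max\{\|\Delta_k\|_\infty,H\|\xi_k\|_\infty\}.$$
Since $\sigma_r\le\kappa$, a Gaussian union bound gives
$$\|\Delta_{k_0}\|_\infty\le\|\Delta_1\|_\infty+b+H\kappa\sqrt{2(L+\log N)}$$
with probability at least $1-\delta/4$. As $H\le N$, the first term of (9) has norm at most
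$$\frac{\|\Delta_1\|_\infty}{N^2}+\frac bN+C\kappa\sqrt{\frac LN}.$$
Combining this with the bound on $\zeta$ proves the theorem. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Complexity of the instance

The Bellman equation gives
$$\vartheta:=\theta^*(o)=\frac{\gamma^2}{1-\gamma^3}\ge\frac H{12}.$$
Every middle-layer state has value $\vartheta/\gamma=\gamma(1+\gamma\vartheta)$, and $\theta^*(z_a)=1+a+\gamma\vartheta$. The smallest and largest values are $\gamma\vartheta$ and $2+\gamma\vartheta$, so $b=2H$. The rewards lie in $[0,2]$, so $\|\theta^*\|_\infty\le2H$.

We have $s_x=\gamma$ at noisy states and $s_x=0$ elsewhere. Hence $\kappa=\gamma\nu\ge\gamma\ge1/2$. A noisy state $x$ can be entered only from the hub, so
$$U_{\ell x}\le\mathbf 1\{\ell=x\}+\frac{Hq}{2M}.$$
Since $Hq=m$ and $2M\ge D/4$, the triangle inequality in $\ell_2$ gives $\kappa\le1+m/\sqrt{2M}\le3$.

#### 4.2.2 Reduction to a quadratic polynomial

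Let $Y_i=X_{i,o}$. For a middle-layer state $x$, define $\varepsilon_j(x)$ by $X_{j,x}=z_{\varepsilon_j(x)}$. These variables are independent random signs at noisy states and vanish at the quiet state.

For $K=(k_1>\dots>k_\tau)$, we have
$$\widehat{\mathcal T}_K(0)(o)=\sum_{t=0}^{\tau-1}\gamma^tr(x_t),\qquad x_0=o,\quad x_t=X_{\pi(k_t),x_{t-1}}.$$
The path is at the hub at times $3a$, and it collects rewards only at times $3a+2$. Consequently,
$$\widehat\theta(o)=\sum_{i,j\in[N]}B_{ij}\big(1+\varepsilon_j(Y_i)\big), \tag{13}$$
with deterministic coefficients
$$B_{ij}=\sum_K\mu(K)\sum_{a\ge0:\,3a+3\le\tau}\gamma^{3a+2}\,\mathbf 1\{\pi(k_{3a+1})=i,\ \pi(k_{3a+2})=j\}.$$

Let $J$ be the set of indices $i$ for which $Y_i$ is noisy, and write $Y_i=(y_i,\eta_i)$ for $i\in J$. Put $\beta=\sum_{i,j}B_{ij}-\vartheta$. By (13), the error $f=\widehat\theta(o)-\vartheta$ equals
$$\beta+\sum_{i\in J}\sum_jB_{ij}\left\{\frac{\varepsilon_j(y_i,1)+\varepsilon_j(y_i,-1)}2+\eta_i\,\frac{\varepsilon_j(y_i,1)-\varepsilon_j(y_i,-1)}2\right\}.$$

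Condition on $J$ and $(y_i)_{i\in J}$. Then $f$ is a polynomial of degree at most two in independent random signs. The monomials $\eta_i\varepsilon_j(y_i,\pm1)$ are distinct, so its conditional second moment is at least
$$F_J^2:=\beta^2+\frac12\sum_{i\in J}\sum_jB_{ij}^2.$$
Bonami's lemma [23, Chapter 9] states that a polynomial of degree at most $d$ in independent uniform signs satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$. Applying the Paley–Zygmund inequality to $f^2$ therefore gives
$$\mathbb P\big(|f|\ge F_J/2\ \big|\ J\big)\ge\frac{(3/4)^2}{81}=\frac1{144}. \tag{14}$$

#### 4.2.3 Counting pairs of nearby samples

It remains to show that $F_J\ge cH\sqrt{m/\Lambda}/(pN)$ with constant probability. If $\sum_{i,j}B_{ij}<H/24$, then $F_J\ge|\beta|\ge H/24$. This suffices because $N\ge H\ge m$. Assume from now on that $\sum_{i,j}B_{ij}\ge H/24$.

Set $g=48\Lambda pN/H$. Call a pair $(i,j)$ *close* if it equals $(\pi(k),\pi(k'))$ for some positions with $0<k-k'\le g$. For each $i$, there are at most $pg$ close pairs $(i,j)$.

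A decreasing sequence in $[n]$ has at most $n/g\le pN/g$ consecutive gaps larger than $g$. Therefore
$$\sum_{(i,j)\text{ not close}}|B_{ij}|\le\frac{\Lambda pN}g=\frac H{48}.$$
Define $a_i=\sum_{j:\,(i,j)\text{ close}}|B_{ij}|$. The last display shows that $\sum_ia_i\ge H/48$. Each sequence $K$ uses sample $i$ at most $p$ times, so we also have $a_i\le\Lambda p\le m$.

Each index belongs to $J$ independently with probability $q=m/H$. Thus the sum $G=\sum_{i\in J}a_i$ satisfies
$$\mathbb EG\ge\frac m{48},\qquad\operatorname{Var}(G)\le m\,\mathbb EG\le48(\mathbb EG)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(G\ge m/96)\ge1/196$. Markov's inequality gives $\mathbb P(|J|>392qN)\le1/392$. Hence, with probability at least $1/392$, the Cauchy–Schwarz inequality yields
$$\sum_{i\in J}\sum_jB_{ij}^2\ge\frac{G^2}{|J|\,pg}\ge\frac{(m/96)^2}{(392mN/H)(48\Lambda p^2N/H)}=\frac{c\,mH^2}{\Lambda p^2N^2}.$$
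Combining this bound with (14) proves (6). ∎

### 4.3 Proofs of Corollaries 2 and 3

**Proof of Corollary 2:** For $H_0$ large enough, the stepsize $\alpha=16H\log N/N$ is at most $1/8$. By (3), the term involving $v$ in (5) is
$$\frac{4HvL^{3/2}\log N}N\le4L^{3/2}\log N\cdot\frac\kappa{\sqrt N}\sqrt{\frac{N_\star}N}.$$
The stepsize does not depend on $\delta$. We can therefore integrate the tail bound (5), with $\theta_1=0$, to obtain the upper bound.

Theorem 2 with $p=\Lambda=1$ gives $\Pi\ge c\sqrt{N_\star/N}$. To see that $\Pi\ge c$ as well, take $P=I$, $\sigma_r=1$ and $r\in\{0,e_1/\sqrt N\}$. Both instances have $\mathfrak B_N\le3H/\sqrt N$. Their value functions differ by $H/\sqrt N$, and the Kullback–Leibler divergence between their sample laws is $1/2$. By Le Cam's two-point bound, every estimator has risk at least $H/(8\sqrt N)$ on one of them. ∎

**Proof of Corollary 3:** Take $T$ disjoint copies of $\mathcal P_{H,\lceil H^2\rceil}$, for which $m=H$. Copying does not change $\kappa$, $b$ or $\|\theta^*\|_\infty$. Put $\epsilon=c_0H^{3/2}/N$. For fixed stepsizes and weights, the copies evolve independently. By Theorem 2, the probability that the error is below $\epsilon$ on all copies is at most $e^{-c_1T}$.

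All iterates lie in $[0,2H]^D$, and each TD update is nonexpansive in $\ell_\infty$. The weighted average is therefore $2H$-Lipschitz in $(\alpha_1,\dots,\alpha_N,w)$ with respect to the $\ell_1$ norm. The parameter set lies in $[0,1]^{2N+1}$, so it has an $\epsilon/(4H)$-net of size at most $(CN^2)^{2N+1}$.

Choose $T=\lceil C'N\log N\rceil$ with $C'$ large. By a union bound, the error is at least $\epsilon$ at every net point with probability at least $1-1/N$. On this event, it is at least $\epsilon/2$ for every choice of parameters. ∎

### 4.4 Proof of Proposition 1

The hypothesis gives $N_0\ge N/(8L')\ge(C_0/8)H^2(L')^4$. Fix an epoch, condition on its center, and write $e=\theta^\circ-\theta^*$. Let $\bar\xi$ and $\widehat P$ be the averages of $\xi_k$ and $Z_k$ over the first half of the epoch. Put $d=\widetilde{\mathcal T}(\theta^\circ)-\theta^\circ$. Then
$$x^*:=Ud=z-e,\qquad\text{where }\ z=U\bar\xi+\gamma U(\widehat P-P)e.$$
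We bound the first part of $z$ using (12) with the weights $U/N_0$, and the second using Hoeffding's inequality. For $C_0$ large, with probability at least $1-2\delta/N$,
$$\|z\|_\infty\le\epsilon_0+\frac{\|e\|_\infty}{20},\qquad\epsilon_0=C\Big(\kappa\sqrt{L'/N_0}+bL'/N_0\Big).$$

Now condition also on the first half of the epoch. By (8), the vectors $x_k=\theta_k-\theta^\circ$ are ordinary TD iterates for the instance $(P,d,0)$, started from zero. This instance has value function $x^*$. Its complexities $\kappa$, $v$ and $b$ are at most $H\|x^*\|_\infty$, $\sqrt H\|x^*\|_\infty$ and $2H\|x^*\|_\infty$, respectively.

Apply Theorem 1 with $\alpha=1/8$ and sample size $N_0$. For $C_0$ large, the tail average $\bar x$ satisfies $\|\bar x-x^*\|_\infty\le\|x^*\|_\infty/8$ with probability at least $1-\delta/N$.

The error of the next center is $e+\bar x=z+(\bar x-x^*)$. Its norm is at most
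$$\tfrac98\|z\|_\infty+\tfrac18\|e\|_\infty\le2\epsilon_0+\tfrac14\|e\|_\infty.$$
Since $3E\le N$, these bounds hold in all epochs with probability at least $1-\delta$. The final error is then at most
$$3\epsilon_0+4^{-E}\|\theta^*\|_\infty\le C(L')^2\,\mathfrak B_N(\mathcal P).\qquad∎$$

## 5 Discussion

Up to logarithms, TD learning is instance-optimal exactly when the sample size exceeds $H^2\min\{H,\sqrt D\}$. The gap seen on small examples can be removed by discarding early iterates. The intrinsic gap needs many states, and it arises from bootstrapping off values that each reflect few samples.

Several questions remain. We have not optimized logarithmic factors, and we do not claim that (7) is sharp in $\Lambda$ or $p$. Our lower bounds concern coefficients shared by all states, so they do not cover state-dependent stepsizes. Finally, the upper bound uses independence across time and states. The threshold for a single Markov trajectory may be different.

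## Appendix A: Proofs of auxiliary lemmas for Theorem 1

### A.1 Proof of Lemma 1

Each row of $\Gamma_j$ sums to
$$\sum_{t=j+1}^N\alpha_t\prod_{k=j+1}^{t-1}\Big(1-\frac{\alpha_k}H\Big)=H\Big\{1-\prod_{k=j+1}^N\Big(1-\frac{\alpha_k}H\Big)\Big\}\le H.$$

For the tail bound, fix $j,\ell,i$, and let $h_t=\Phi_{t,j+1}e_i\in[0,1]^D$. Put $\varphi(u)=u+u^2$ and $\lambda=1/(72\alpha H)$. For $j+1\le t\le N+1$, define
$$\Psi_t=\sum_{k=j+1}^{t-1}\alpha_kh_k(\ell)+\sum_xU_{\ell x}\,\varphi(h_t(x)).$$
Then $\Psi_{j+1}=2U_{\ell i}$ and $\Psi_{N+1}\ge\Gamma_j(\ell,i)$. By Markov's inequality, it suffices to prove that $e^{\lambda\Psi_t}$ is a supermartingale. The idea is that averaging lowers the convex potential by enough to absorb its own fluctuations.

Condition on the samples before time $t$. For a state $x$, write
$$u=h_t(x),\qquad u'=\gamma h_t(X_{t,x}),\qquad\chi_x=\lambda\alpha_tU_{\ell x}\le\tfrac1{18}.$$
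Since $h_{t+1}(x)=(1-\alpha_t)u+\alpha_tu'$, we have the identity
$$y_x:=\lambda U_{\ell x}\{\varphi(h_{t+1}(x))-\varphi(u)\}=\chi_x\{\varphi(u')-\varphi(u)-(1-\alpha_t)(u-u')^2\}.$$
The function $\varphi$ is $3$-Lipschitz on $[0,1]$, so $|y_x|\le3\chi_x|u-u'|\le1$. Because $\alpha_t\le1/2$, it follows that
$$y_x^2\le9\chi_x^2(u-u')^2\le\chi_x(1-\alpha_t)(u-u')^2.$$
Hence $e^{y_x}\le1+y_x+y_x^2\le1+\chi_x\{\varphi(u')-\varphi(u)\}$.

Now use $\varphi(\gamma w)\le\gamma\varphi(w)$ for $w\ge0$, and take the conditional expectation:
$$\mathbb E\,e^{y_x}\le\exp\big(-\chi_x\,[(I-\gamma P)\varphi(h_t)](x)\big).$$
The variables $y_x$ are conditionally independent, and $U(I-\gamma P)=I$. Therefore
$$\mathbb E\exp\Big(\sum_xy_x\Big)\le\exp\big(-\lambda\alpha_t\varphi(h_t(\ell))\big)\le\exp\big(-\lambda\alpha_th_t(\ell)\big).$$
Since $\lambda(\Psi_{t+1}-\Psi_t)=\lambda\alpha_th_t(\ell)+\sum_xy_x$, this is the supermartingale property. ∎

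### A.2 Proof of Lemma 2

Define $V_{k_0}=0$ and $V_{t+1}=A_tV_t+\alpha_ts^2$. Then $S_\ell$ is the average of $V_t(\ell)$ over $N/2<t\le N$. Put $\lambda=1/(2v^2)$ and $\psi=\mathbf 1+2\lambda Us^2$, so that $\mathbf 1\le\psi\le2\cdot\mathbf 1$. By Jensen's inequality, it suffices to show that
$$\mathbb E\,e^{\lambda V_t(x)}\le\psi(x)\qquad\text{for all $t$ and $x$.}$$

The claim holds at $t=k_0$. For the induction step, write
$$V_{t+1}(x)=\alpha_ts_x^2+(1-\alpha_t)V_t(x)+\alpha_t\gamma V_t(X_{t,x})+\alpha_t(1-\gamma)\cdot0.$$
The last three terms form a convex combination, and $X_{t,x}$ is independent of $V_t$. Convexity and the induction hypothesis give
$$\mathbb E\,e^{\lambda V_{t+1}(x)}\le e^{\lambda\alpha_ts_x^2}\big\{(1-\alpha_t)\psi(x)+\alpha_t\gamma(P\psi)(x)+\alpha_t(1-\gamma)\big\}.$$
Because $(I-\gamma P)\psi=(1-\gamma)\mathbf 1+2\lambda s^2$, the expression in braces equals $\psi(x)-2\lambda\alpha_ts_x^2$. Since $\psi(x)\le2$, this is at most
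$$\psi(x)(1-\lambda\alpha_ts_x^2)\le\psi(x)e^{-\lambda\alpha_ts_x^2},$$
which completes the induction. ∎
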